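# An All-or-Nothing Threshold for Reading Distances from Positional Encodings on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A positional encoding can give every node a distinct code and still leave graph distance unreadable to a model that is not given the graph. We determine how large such a model must be on a random $r$-regular graph with $n$ nodes and fixed $r\ge3$. The encoding is arbitrary and has $B$ bits per node. A probe sees two codes and is selected from a class fixed before the graph is drawn. Storing a neighborhood in each code reveals distances up to about $2\log_{r-1}B$.

We prove that this horizon cannot be extended by a constant fraction of $\log n$ at any lower cost than storing the whole graph. Fix $\delta,\varepsilon>0$, and let $B^2n^\delta\le(r-1)^\ell=o(n)$. If the class has capacity at most $(1-\varepsilon)(r/2-1)\,n\log_2n$ bits, then its probes have vanishing advantage in telling pairs at distance $\ell$ from uniform pairs. Capacity $(1+o(1))(r/2-1)\,n\log_2n$ suffices to compute all distances from logarithmic codes. For $\log n\ll B=n^{\beta+o(1)}$ with $\beta<1/2$, the best class-balanced accuracy therefore jumps from $2\beta$ to $1$. With the best encoding and $N$ training pairs, the jump occurs at $2NB\sim(r/2-1)\,n\log_2n$.

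## 1 Introduction

Positional encodings tell a graph model where its nodes lie. Common choices include distances to anchors (You et al., 2019), Laplacian eigenvectors (Dwivedi et al., 2023), and learned encoders (Cantürk et al., 2024).

Yan et al. (2026a) proposed studying the information in such a code separately from any architecture. They counted the collisions of a hybrid of anchor distances and quantized spectral energies, and proved on random regular graphs that too small a budget prevents localization. They also trained probes to predict pairwise distance from codes alone.

These two tests give the decoder very different resources. The decoder in a collision bound knows the graph, so it succeeds as soon as the code is injective. A trained probe knows only what its parameters hold. Collision counts therefore do not say whether geometry can be read from a code or must be memorized by the probe.

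**Motivation:** *How much must a probe know about a graph before it can read distances from positional codes, and how far can a better encoding reduce this cost?*

We answer this for all encodings at once, on random regular graphs of fixed degree $r\ge3$. Write $b=r-1$ and
$$\mathcal H_n=(r/2-1)\,n\log_2n .$$
Up to $O(n)$, this is the number of bits needed to specify an unlabeled $r$-regular graph.

**Outline & Primary Contributions:**

1. We prove a converse for every $B$-bit encoding. If $B^2n^\delta\le b^\ell=o(n)$, a probe class of capacity $(1-\varepsilon)\mathcal H_n$ has vanishing advantage at distance $\ell$ (Theorem 4). At these distances, room for 99% of the graph is asymptotically worth nothing. Both the exponent $2$ and the constant $r/2-1$ are optimal.
2. We obtain the limiting class-balanced accuracy on both sides of this threshold, for $\lceil\log_2 n\rceil\le B=n^{\beta+o(1)}$ with $\beta<1/2$. When $B\gg\log n$, we also obtain a sharp trade-off between code length and training-set size for the best encoding (Corollaries 6 and 7).
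3. We show that a hybrid code of polylogarithmic length can have zero ambiguity, while every probe class of capacity $(1-\varepsilon)\mathcal H_n$ has vanishing balanced accuracy on it (Corollary 8).

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the results, which are proved in Appendix A.

## 2 Literature Review

### 2.1 Identifiability of Positional Encodings

The converse of Yan et al. (2026a) concerns anchor distances combined with quantized spectral energies. Yan et al. (2026b) refine it and give a collision criterion for achievability, which they verify for a Gaussian-wave surrogate. Mathieu and Zhou (2023) show that a random regular graph has, with high probability, a set of $O(\log^2n)$ anchors whose distance profiles are all distinct. Le et al. (2026) study the distortion of landmark embeddings on inhomogeneous random graphs.

### 2.2 Distance Labels and Oracles

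A distance labeling is an encoding with a single, graph-independent probe. Gavoille et al. (2004) prove by counting that exact labels need $\Omega(\sqrt n)$ bits on some graphs of bounded degree. Hub labels (Cohen et al., 2003) give the local construction used below. Kosowski et al. (2019) and Kopelowitz et al. (2026) give further worst-case hardness results for sparse graphs, and Esperet et al. (2022) study randomized sketches of small distances. Sommer et al. (2009) bound the space of distance oracles that make few memory accesses. Anandkumar et al. (2013) bound the number of participants needed to reconstruct a sparse random graph from distances.

### 2.3 Memorization and Entropy Methods

Feldman (2020) and Brown et al. (2021) construct learning problems in which high accuracy requires memorization. Reeves et al. (2019) prove an all-or-nothing transition in sparse regression.

Our proof borrows three ideas. The first is the counting argument behind the edge–vertex entropy inequality (Backhausz and Szegedy, 2018), which we need for alphabets of polynomial size. The second is sampling by an exponential race (Li and El Gamal, 2018; Li and Anantharam, 2021). The third is the integration of conditional entropy along a random revealing order, as in the area theorem of coding theory (Méasson et al., 2008).

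### 2.4 Relation to Our Work

We allow both long labels and a large graph-dependent decoder, with no restriction on computation. The converse holds on almost every regular graph and excludes every constant advantage. Direct counting can show that recovering *many* distances requires much information. It does not exclude a gradual trade-off in which half of the graph's description buys a small advantage. We show that there is no such trade-off. To our knowledge, this is the first sharp threshold for decoder size in this setting.

## 3 Problem Formulation

Fix $r\ge3$ and put $b=r-1$. Let $G\sim\mathcal G_{n,r}$ be a uniform simple $r$-regular graph on $V=[n]$, with $rn$ even, and let $d_G$ be its metric. Unmarked logarithms and entropies are in base two. "With high probability" means with probability tending to one.

An *encoding* is a map $F:V\to\{0,1\}^B$, with $B\ge1$. A *probe* is a map $g:\{0,1\}^B\times\{0,1\}^B\to\mathbb Z$. A probe class $\mathcal D$ is fixed before $G$ is drawn. Both $F$ and the choice of $g\in\mathcal D$ may depend on $G$ in any way.

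The *capacity* of the class is
$$\operatorname{cap}(\mathcal D)=\max_{C\subseteq\{0,1\}^B,\ |C|\le n}\ \log\bigl|\{g|_{C\times C}:g\in\mathcal D\}\bigr| .$$
It is at most $\log|\mathcal D|$, so a model with $S$ trainable bits has capacity at most $S$. The definition also covers real parameters. By the Sauer–Shelah lemma, a two-valued class of VC dimension at most $an$, with $a>0$ fixed, has capacity at most $an\log n+O(n)$.

Let $u,v$ be independent uniform vertices, and write $\hat d=g(F(u),F(v))$. The *advantage at distance $\ell$* is
$$\operatorname{Adv}_\ell(G,F,g)=\bigl|\mathbb P(\hat d=\ell\mid d_G(u,v)=\ell)-\mathbb P(\hat d=\ell)\bigr| .$$
Any binary test fits this definition after renaming its outputs. With $L=\lfloor\log_bn\rfloor-2$, the *balanced accuracy* is
$$\operatorname{Acc}(G,F,g)=\frac1L\sum_{\ell=1}^L\mathbb P(\hat d=\ell\mid d_G(u,v)=\ell).$$
All these distance classes are nonempty when $G$ is connected, which holds with high probability.

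An *arc* is an oriented edge. The *depth-$h$ descendants* of an arc $e$ are the arcs reached from it by $h$ nonbacktracking steps. Let $P_h(e,u)$ be the probability that $h$ uniform such steps end in an arc with head $u$, and put $P_hf(e)=\sum_uP_h(e,u)f(u)$. Norms are $L^2$ norms for the uniform probability measure.

We write $x_0,x_1,\dots$ for a nonbacktracking random walk from a uniform vertex. The labeled neighborhood $\mathcal N_\rho(x)$ consists of the root $x$ and all edges on walks of length at most $\rho$ from $x$.

## 4 Theoretical Analysis

The converse has two steps. First, any constant advantage is converted, at small extra cost, into a sparse relation that contains many pairs of nearby vertices. Second, such a relation is shown to determine almost all of the information in the unlabeled graph.

### 4.1 Typical graphs

**Lemma 1.** *Let $\ell=\ell_n\ge1$ satisfy $b^\ell=o(n)$. For each $\kappa\in(0,1/2)$ there is $\gamma>0$, depending only on $r$ and $\kappa$, such that the following hold with high probability.*

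- **(T1)** *For all $h$ and all mean-zero $f:V\to\mathbb R$, we have $\|P_hf\|\le C\vartheta^h\|f\|$. Here $C$ and $\vartheta<1$ depend only on $r$.*
- **(T2)** *With probability at least $1-(b^\ell/n)^{1/2}$ over the walk, $x_0,\dots,x_\ell$ is the unique geodesic between its ends and $\mathcal N_{\lceil\ell/2\rceil}(x_0)$ is a tree.*
- **(T3)** *Every labeling $Z$ of $V$ with $\kappa\log n\le H(Z(x_0))\le(1-\kappa)\log n$ satisfies $H(Z(x_1)\mid Z(x_0))\ge\gamma\log n$.*

In (T3) the graph is fixed and only the walk is random. The property says that $G$ is not close to a covering of a much smaller graph. Otherwise a probe could hope to store the smaller graph instead.

### 4.2 From weak advantage to a sparse relation

Call $R\subseteq V\times V$ *$c$-sparse* if, for every $a$, at most $n^{1-c}$ vertices $x$ satisfy $(x,a)\in R$. Say that $R$ *$(c,J)$-captures* $G$ if
$$\frac1J\sum_{j=1}^J\mathbb P\bigl((x_0,x_j)\in R\bigr)\ge c .$$

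**Lemma 2 (Amplification).** *Fix $\alpha,\delta,\varepsilon>0$, and suppose $B^2n^\delta\le b^\ell=o(n)$. There is $c>0$ such that the following holds for every fixed $J$ and all large $n$. For each probe class $\mathcal D$, there is a family $\mathcal R$ of $c$-sparse relations with*
$$\log|\mathcal R|\le\operatorname{cap}(\mathcal D)+\varepsilon n\log n .$$
*If $G$ satisfies (T1), (T2) and $\operatorname{Adv}_\ell(G,F,g)\ge\alpha$ for some $F$ and some $g\in\mathcal D$, then a member of $\mathcal R$ $(c,J)$-captures $G$.*

It is essential that $c$ does not depend on $J$.

### 4.3 Rigidity and the converse

**Lemma 3 (Rigidity).** *For all $c,\varepsilon\in(0,1)$ there are $\kappa$ and $J$ such that, for large $n$, every $c$-sparse relation $(c,J)$-captures at most $n^{(1+\varepsilon)n}$ labeled $r$-regular graphs satisfying (T2) and (T3). Here (T2) refers to any given sequence $\ell\to\infty$ with $b^\ell=o(n)$.*

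A single isomorphism class can already contain $n!=n^{(1-o(1))n}$ labeled graphs. Combining the three lemmas gives the main result.

**Theorem 4.** *Fix $r\ge3$ and $\delta,\varepsilon>0$, and let $G\sim\mathcal G_{n,r}$. Suppose that the sequences $B=B_n$, $\ell=\ell_n$ and $\mathcal D=\mathcal D_n$ satisfy*
$$B^2n^\delta\le b^\ell=o(n),\qquad\operatorname{cap}(\mathcal D)\le(1-\varepsilon)\mathcal H_n .$$
*Then*
$$\sup_{F:V\to\{0,1\}^B}\ \sup_{g\in\mathcal D}\ \operatorname{Adv}_\ell(G,F,g)\xrightarrow{\ \mathbb P\ }0 .$$

### 4.4 Matching constructions and consequences

Two standard constructions show that the exponent of $B$ and the constant in $\mathcal H_n$ cannot be improved.

**Proposition 5.**

*(a) If $B\ge3b^h\lceil\log n\rceil$, then a single probe computes all distances up to $2h$ on every $r$-regular graph, from a suitable encoding.*

*(b) If $B\ge\lceil\log n\rceil$, then a class of capacity at most $\mathcal H_n+O(n)$ computes all distances on every connected $r$-regular graph, from a suitable encoding.*

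By Theorem 4, no intermediate strategy improves on these two to first order.

**Corollary 6 (Accuracy jump).** *Let $\lceil\log n\rceil\le B=n^{\beta+o(1)}$ with $0\le\beta<1/2$, and fix $\varepsilon>0$. If $\operatorname{cap}(\mathcal D)\le(1-\varepsilon)\mathcal H_n$, then with high probability*
$$\sup_F\sup_{g\in\mathcal D}\operatorname{Acc}(G,F,g)\le2\beta+o(1).$$
*For such classes, the smallest error on uniform pairs also cannot tend to zero in probability. A single probe attains balanced accuracy $2\beta-o(1)$, and capacity $(1+o(1))\mathcal H_n$ attains accuracy $1$.*

Next, suppose a learner receives $N$ independent examples $(F(u),F(v),d_G(u,v))$ from the graph on which it will be tested. Each example is drawn by choosing $\ell$ uniformly from $\{1,\dots,L\}$ and then a uniform pair at distance $\ell$. The learner has no other access to $G$ and may output any probe.

**Corollary 7 (Code length versus examples).** *Let $\log n\ll B=n^{\beta+o(1)}$ with $0\le\beta<1/2$, and fix $\varepsilon>0$.*

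*(a) If $2NB\le(1-\varepsilon)\mathcal H_n$, then every encoding and learner have balanced accuracy at most $2\beta+o(1)$ with high probability.*

*(b) If $2NB\ge(1+\varepsilon)\mathcal H_n$, then some encoding and learner compute all distances with high probability.*

Finally, consider the hybrid code of Yan et al. (2026a). It consists of the distances to $k$ anchors and the quantized Laplacian energies $\lfloor n\phi_j(v)^2/\eta\rfloor$ for $2\le j\le m+1$, where the $\phi_j$ are unit eigenvectors.

**Corollary 8 (Hybrid encodings).** *Suppose that $k$, $m$ and $\log(2+1/\eta)$ are at most $n^{o(1)}$, and that $\operatorname{cap}(\mathcal D)\le(1-\varepsilon)\mathcal H_n$ for a fixed $\varepsilon>0$. Then the balanced accuracy of the hybrid code tends to zero in probability, uniformly over anchor choices and $g\in\mathcal D$. Nevertheless, with high probability some choice of $O(\log^2n)$ anchors makes the code injective, so that its localization and task-label ambiguities are zero.*

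## Limitations

**Distance range.** Theorem 4 requires $b^\ell=o(n)$, so it omits the few distance classes that contain most pairs. On uniform pairs we exclude vanishing error, but not a constant improvement over guessing. Because of the factor $n^\delta$, the horizon of polylogarithmic codes is only shown to be $o(\log n)$.

**Model access.** A probe sees two codes. The converse does not restrict a network that also receives the edges, or all $n$ codes, at test time.

**Achievability.** Corollary 7(b) uses an encoding designed for the purpose. We do not claim that anchor or spectral codes attain the same sample threshold.

**Graph family.** The results are asymptotic and concern random regular graphs. They make no claim about dependency trees, and we report no experiments.

## References

- A. Anandkumar, A. Hassidim, and J. Kelner. 2013. Topology discovery of sparse random graphs with few participants. *Random Structures & Algorithms*.
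- Á. Backhausz and B. Szegedy. 2018. On large-girth regular graphs and random processes on trees. *Random Structures & Algorithms*.
- B. Bollobás. 1980. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*.
- B. Bollobás. 1982. The asymptotic number of unlabelled regular graphs. *Journal of the London Mathematical Society*.
- G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. 2021. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*.
- S. Cantürk et al. 2024. Graph positional and structural encoder. *ICML*.
- E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. 2003. Reachability and distance queries via 2-hop labels. *SIAM Journal on Computing*.
- V. P. Dwivedi et al. 2023. Benchmarking graph neural networks. *JMLR*.
- L. Esperet, N. Harms, and A. Kupavskii. 2022. Sketching distances in monotone graph classes. *APPROX/RANDOM*.
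- V. Feldman. 2020. Does learning require memorization? A short tale about a long tail. *STOC*.
- J. Friedman. 2008. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*.
- C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. 2004. Distance labeling in graphs. *Journal of Algorithms*.
- T. Kopelowitz, A. Korin, and L. Roditty. 2026. Hardness results for approximate distance labeling in sparse graphs. arXiv:2611.02821.
- A. Kosowski, P. Uznański, and L. Viennot. 2019. Hardness of exact distance queries in sparse graphs through hub labeling. *PODC*.
- M. Le, L. Ruiz, and S. Dhara. 2026. Distance-preserving embeddings in inhomogeneous random graphs. arXiv:2607.10074.
- C. T. Li and V. Anantharam. 2021. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*.
- C. T. Li and A. El Gamal. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*.
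- R. Lyons, Y. Peres, and O. Schramm. 2006. Minimal spanning forests. *Annals of Probability*.
- C. Mathieu and H. Zhou. 2023. A simple algorithm for graph reconstruction. *Random Structures & Algorithms*.
- C. Méasson, A. Montanari, and R. Urbanke. 2008. Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*.
- G. Reeves, J. Xu, and I. Zadik. 2019. The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- C. Sommer, E. Verbin, and W. Yu. 2009. Distance oracles for sparse graphs. *FOCS*.
- Z. Yan, Z. Xie, C. Liu, Y. Lv, R. Duan, Y. Wang, and B. Zeng. 2026a. Information-theoretic limits of positional identifiability under hybrid graph encodings. See also arXiv:2603.25030.
- Z. Yan, Y. Li, H. Li, Z. Xie, C. Liu, Z. Tu, and Y. Wang. 2026b. Converse and collision-based achievability for node localization with hybrid distance-spectral graph positional encodings. arXiv:2608.30152.
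- J. You, R. Ying, and J. Leskovec. 2019. Position-aware graph neural networks. *ICML*.

## A Proofs for Section 4

Write $M=rn/2$ for the number of edges. We use the following published facts for fixed $r\ge3$.

- A uniform pairing of $rn$ half-edges is simple with probability bounded away from zero, and is then distributed as $\mathcal G_{n,r}$. There are $2^{M\log n+O(n)}$ labeled $r$-regular graphs (Bollobás, 1980).
- There are $2^{\mathcal H_n+O(n)}$ unlabeled $r$-regular graphs (Bollobás, 1982).
- With high probability, all nontrivial adjacency eigenvalues have absolute value at most $\lambda_0=2\sqrt b+0.01<r$ (Friedman, 2008).

By the first fact, it suffices to prove high-probability statements in the pairing model.

### A.1 Proof of Lemma 1

**(T1).** Let $\mathsf A_i$ be the matrix counting nonbacktracking walks of length $i$. For $i\ge2$,
$$\mathsf A_{i+1}=\mathsf A_1\mathsf A_i-b\,\mathsf A_{i-1}.$$
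If $|\lambda|\le\lambda_0$, both roots of $z^2-\lambda z+b$ have modulus at most a constant $\varrho<b$. Hence $\|\mathsf A_if\|\le C(i+1)\varrho^i\|f\|$ for mean-zero $f$. For an arc $(x,y)$ and $h\ge1$,
$$b^hP_hf(x,y)=\mathsf A_hf(y)-b^{h-1}P_{h-1}f(y,x).$$
Iterating gives $b^h\|P_hf\|\le\sum_{i\le h}\|\mathsf A_if\|$, which proves (T1).

**(T2).** Expose the walk, and then the neighborhoods of radius $\lceil\ell/2\rceil$ of both ends. This takes $O(b^{\ell/2})$ pairings, each of which closes a cycle with probability $O(b^{\ell/2}/n)$. With probability $1-O(b^\ell/n)$, the exposed graph is therefore a tree. It contains every path of length at most $\ell$ between the two ends. Markov's inequality gives (T2).

**(T3).** Put $\gamma=\sigma^4$, where $\sigma$ is small in terms of $r$ and $\kappa$. Suppose that $G$ has the spectral gap above and that $Z$ violates (T3).

Define $f(x)\in[0,1]$ so that the label class of $x$ has size $n^{1-f(x)}$. The mean of $f$ lies in $[\kappa,1-\kappa]$. For an arc $(x,y)$, define $\Delta(x,y)\ge0$ by
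$$n^{-\Delta(x,y)}=\mathbb P\bigl(Z(x_1)=Z(y)\mid Z(x_0)=Z(x)\bigr).$$
The mean of $\Delta$ is less than $\gamma$. Reversibility gives $f(x)+\Delta(x,y)=f(y)+\Delta(y,x)$, so $\mathbb E(f(x_0)-f(x_1))^2\le2\gamma$. The spectral gap then gives $\operatorname{Var}f=O(\sigma^4)$.

Let $z$ be the multiple of $\sigma$ nearest to the mean of $f$. Call a class *ordinary* if $|f-z|\le2\sigma$ on it. There are at most $n^{z+2\sigma}$ ordinary classes, each of size at most $n^{1-z+2\sigma}$. For each one, list the ordinary classes to which its transition probability is at least $n^{-\sigma}$. Each list has at most $n^\sigma$ members.

Call an edge *compliant* if both end classes are ordinary and each is on the list of the other. By the Chebyshev and Markov inequalities, all but $O(\sigma^2)M\le\sigma M$ edges are compliant.

Since $z+3\sigma<1$, the number of choices of ordinary classes and lists is at most
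$$(n^{z+2\sigma}+1)^n\,(n+1)^{n^{z+3\sigma}}=n^{(z+O(\sigma))n}.$$
Fix one choice and expose the pairing sequentially. Each of the first $(1-\sigma)M$ pairs is compliant with conditional probability at most $2n^{-z+3\sigma}/\sigma$. So the probability that all but $\sigma M$ edges are compliant is at most
$$2^M\bigl(2n^{-z+3\sigma}/\sigma\bigr)^{(1-2\sigma)M-1}=n^{-(zr/2-O(\sigma))n}.$$
For small $\sigma$, the quantity $z(r/2-1)$ exceeds the $O(\sigma)$ terms. A union bound over the choices, and over the finitely many values of $z$, proves (T3). ∎

### A.2 Proof of Lemma 2

Fix $G,F,g$ as in the statement. Put
$$\Psi(u,v)=\mathbf 1[g(F(u),F(v))=\ell]-\bar g(v),\qquad \bar g(v)=\frac1n\sum_{u'}\mathbf 1[g(F(u'),F(v))=\ell].$$
Then $|\Psi|\le1$, and each function $\Psi(\cdot,v)$ has mean zero.

Compare the law of $(x_0,x_\ell)$ with the uniform law on pairs at distance $\ell$. Both give mass at least $1/(nrb^{\ell-1})$ to every pair joined by a unique geodesic of length $\ell$. By (T2), the two laws are within $o(1)$ in total variation. Thus
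$$|\mathbb E\Psi(x_0,x_\ell)|\ge\alpha-o(1).\tag{1}$$

**Step 1: a sparse random copy of $P_h$.** Choose a constant $s$ such that $q=2b^{-s}$ satisfies $100qr\le\min(\varepsilon,1)$. Put
$$w=\Bigl\lfloor\frac{\delta\log_bn}{8s}\Bigr\rfloor,\qquad\theta=2^{-w/2}.$$
For an integer $h\in[\ell/2-J,\ell/2]$, let $h^*=h-ws$. For large $n$ we have $b^{h^*}\ge Bn^{\delta/4}$.

Independently mark each arc as a *relay* with probability $q$, each arc as an *exit* with probability $\theta$, and each vertex as a *terminal* with probability $b^{-h^*}$. Call an arc *clean* if the neighborhood of radius $\lceil\ell/2\rceil$ of its head is a tree. By (T2), all but an $o(1)$ fraction of arcs are clean.

Let $e$ be clean. A descendant path $e=e_0,\dots,e_h$ is determined by its final head $u$. Retain the path if $e_0,e_s,\dots,e_{ws}$ are relays, $e_{ws}$ is an exit, and $u$ is a terminal. For retained paths, set
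$$\hat P_h(e,u)=\frac{b^{-h}}{q^{w+1}\theta\,b^{-h^*}} .$$
Set all other entries to zero. Then $\mathbb E\hat P_h(e,\cdot)=P_h(e,\cdot)$ for clean $e$.

**Step 2: second moments.** The marks are tested at depths $h_i=is$ for $0\le i\le w$, and at depth $h_{w+1}=h$. Let $\pi_i$ be the probability that a path passes all tests up to depth $h_i$. Then
$$\pi_ib^{h_i}=q2^i\quad(i<w),\qquad\pi_ib^{h_i}=q2^{w/2}\quad(i=w,\,w+1).$$
If the last tested depth shared by two paths is $h_i$, the expected product of their weights is $b^{-2h}/\pi_i$. With the convention $\pi_{-1}^{-1}=0$, telescoping gives, for clean $e$,
$$\mathbb E(\hat P_hf(e))^2=\sum_{i=0}^{w+1}(\pi_i^{-1}-\pi_{i-1}^{-1})\,b^{-2h_i}\sum_{e'}(P_{h-h_i}f(e'))^2 .$$
The inner sum runs over the depth-$h_i$ descendants of $e$. Taking $f=1$ gives
$$\mathbb E(\hat P_h1(e))^2\le4/q.\tag{2}$$

Now let $f$ have mean zero and $|f|\le1$, and average over $e$. The uniform law on arcs is stationary. Applying (T1) to the terms with $i<w$ gives
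$$\mathbb E\|\hat P_hf\|^2\le\frac2q\bigl(C^2\vartheta^{2h^*}+2^{-w/2}\bigr)\le n^{-c_1}\tag{3}$$
for large $n$, where $c_1>0$ depends only on $r,\delta,s$.

**Step 3: the relation.** Put $h=\lfloor\ell/2\rfloor$ and $h'_j=\ell-h-j$ for $1\le j\le J$. Construct $\hat P_h$ as above. Independently of it, construct operators $\hat P'_{h'_j}$ in the same way. These share one relay set, but each has its own exits and terminals. Define
$$\Phi_j(e,e')=\sum_{u,v}\hat P_h(e,u)\,\hat P'_{h'_j}(e',v)\,\Psi(u,v).$$
Let $R_0$ consist of the pairs (head of $e$, head of $e'$) such that $|\Phi_j(e,e')|\ge\alpha/2$ for some $j\le J$.

First take $e=(x_1,x_0)$ and $e'=(x_{j-1},x_j)$. Extending these arcs by $h$ and $h'_j$ steps produces a uniform nonbacktracking walk of length $\ell$. By (1), $|\mathbb E\Phi_j|\ge\alpha-o(1)$. By (2) and independence, $\mathbb E\Phi_j^2\le16/q^2$. The Cauchy–Schwarz inequality gives
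$$\mathbb P\bigl((x_0,x_j)\in R_0\bigr)\ge(\alpha q/12)^2=:4c_2,$$
where the probability is over both the walk and the marks. Hence $R_0$ $(2c_2,J)$-captures $G$ with probability at least $2c_2$ over the marks.

Next take $e,e'$ independent and uniform. Applying (3) to each $\Psi(\cdot,v)$ gives $\mathbb E|\Phi_j|\le n^{-c_1/2}$. Thus $|R_0|\le n^{2-c_1/3}$ with high probability.

Obtain $R$ from $R_0$ by deleting all pairs whose second coordinate has more than $n^{1-c_1/6}$ partners. With high probability, at most $n^{1-c_1/6}$ second coordinates are affected. Since $x_j$ is uniform, the capture probability drops by $o(1)$. Put $c=\min(c_2,c_1/6)$, which does not depend on $J$. Then $R$ is $c$-sparse, and it $(c,J)$-captures $G$ with probability at least $2c_2-o(1)$.

**Step 4: counting relations.** The relation $R$ can be computed without $G$ from the following record.

1. The relays, with a flag on the clean ones, and the pairs of relays in which the second is a depth-$s$ descendant of the first.
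2. For each operator, the pairs (exit, terminal) in which the terminal is the head of a depth-$h^*$ descendant of the exit.
3. The terminals $v$, with $F(v)$ and the integer $n\bar g(v)$.
4. The restriction of $g$ to the recorded codes.

For each of the two relay sets, item 1 has at most $4qrn$ entries in expectation. Changing one mark changes this count by $O_s(1)$, so its variance is $O_s(n)$. With high probability there are at most $5qrn$ entries for each set, and each entry takes at most $5\log n$ bits. Item 1 then costs at most $(\varepsilon/2)n\log n$ bits.

Items 2 and 3 have expected length
$$O\bigl(J(\theta n+n^{1-\delta/4})\log n\bigr)=o(n).$$
Given item 3, item 4 has at most $2^{\operatorname{cap}(\mathcal D)}$ possible values.

Some outcome of the marks therefore yields both a capturing relation and a record whose first three items take at most $(3\varepsilon/4)n\log n$ bits. Let $\mathcal R$ be the family of all $c$-sparse relations computed from such records. ∎

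### A.3 Proof of Lemma 3

We build a vertex labeling that nearly identifies vertices, and that can be nearly recovered from any one small neighborhood in a much larger surrounding region. When the edges are revealed in random order, both sides of a missing edge can then often recover the same label. This saves almost $\log n$ bits on that edge.

**Step 0: constants.** Choose $\kappa>0$ with $\kappa\le c^2/3$ and $3r\kappa\le\varepsilon$. Let $\gamma$ be given by Lemma 1, and put
$$D=\lceil2/\gamma\rceil,\qquad\chi=\frac{\kappa c}{18b^D}.$$

Let $\mathbb T$ be the $r$-regular tree, with adjacent vertices $o,o'$. Write $|t|$ for the distance from $o$ to $t$. Close the edge $oo'$, and open every other edge independently with probability $p$.

Given $\rho$ and $K$, a *witness* for $o$ is a vertex $t$ with $|t|\le K$ that is joined to $o$ by an open path and has all edges of $\mathcal N_\rho(t)$ open. Define a witness for $o'$ in the same way, again with $|t|\le K$. Let $\psi_{\rho,K}(p)$ be the probability that both $o$ and $o'$ have witnesses. It is a polynomial in $p$.

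An infinite open cluster almost surely contains a fully open neighborhood of radius $\rho$, because its exploration offers infinitely many trials with a fixed positive chance of success. Therefore $\lim_{K\to\infty}\psi_{\rho,K}(p)\ge\zeta(p)^2$, where $\zeta(p)$ is the survival probability of percolation on the $b$-ary tree. This probability satisfies $1-\zeta=(1-p\zeta)^b$. Integration by parts gives
$$\int_0^1\zeta^2\,dp=1-2\int_0^1\bigl(1-(1-\zeta)^{1/b}\bigr)\,d\zeta=1-\frac2r .$$
(This identity also expresses that the wired minimal spanning forest has mean degree two; see Lyons et al., 2006.) By monotone convergence, choose $K(\rho)$ so that
$$\int_0^1\psi_{\rho,K(\rho)}(p)\,dp\ge1-\frac2r-\kappa.\tag{4}$$

Finally, set
$$\rho_0=1,\qquad\rho_{i+1}=\rho_i+K(\rho_i)+D,\qquad I=\lceil1/\chi\rceil,\qquad J=\lceil2\rho_I/\chi\rceil .$$
None of these constants depends on $n$ or on the relation.

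Fix a $c$-sparse relation $R$. Let $\mathcal F$ be the family of graphs to be counted, and assume it is nonempty. From now on, $G$ is uniform on $\mathcal F$. Given $G$, let $X:\mathbb T\to G$ be a uniform covering map: $X_o$ is uniform, and neighbors are assigned by successive uniform bijections. The conditional law of $X$ is invariant under automorphisms of $\mathbb T$.

**Step 1: a radius at which information saturates.** Independently choose a uniform ray from $o$ and a uniform $j\in\{1,\dots,J\}$. Let $\tau$ be the vertex of the ray at distance $j$, and put $A=X_\tau$. Then $\mathbb P((X_o,A)\in R)\ge c$.

For tree vertices $t,t'$ at distance $j$, define
$$\varphi(\rho,j)=H\bigl(X_{t'}\mid\mathcal N_\rho(X_t)\bigr),\qquad\varphi(\rho)=\frac1J\sum_{j=1}^J\varphi(\rho,j).$$
These entropies include the randomness of $G$. The function $\varphi(\rho)$ is nonincreasing and lies in $[0,\log n]$. Hence some consecutive radii $\rho=\rho_i$ and $\rho'=\rho_{i+1}$, with $i<I$, satisfy
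$$\varphi(\rho)-\varphi(\rho')\le\chi\log n .$$
Write $K=K(\rho)$ and $\psi=\psi_{\rho,K}$.

Fix $t$ with $|t|\le K+D$. Along a fixed ray and for $j\ge|t|$, the distance from $t$ to the $j$th vertex is $j$ plus a constant of absolute value at most $|t|$. Comparing the two averages over $j$ gives
$$H(A\mid\mathcal N_\rho(X_t))\le H(\tau)+\varphi(\rho)+\frac{2|t|}J\log n .$$
Conditioning on $\tau$ gives $H(A\mid\mathcal N_{\rho'}(X_o))\ge\varphi(\rho')$. Since $H(\tau)=O(1)$,
$$H(A\mid\mathcal N_\rho(X_t))-H(A\mid\mathcal N_{\rho'}(X_o))\le2\chi\log n+O(1).\tag{5}$$

**Step 2: a label that nearby neighborhoods can recover.** Let $\mu_x$ be the conditional law of $A$ given that $\mathcal N_{\rho'}(X_o)$ takes the value $\mathcal N_{\rho'}(x)$. Let $\xi=(\xi_a)_{a\in V}$ be standard exponential variables, independent of each other and of everything else. Define
$$Z(x)=\arg\min_a\ \xi_a/\mu_x(a).$$
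The labeling $Z$ is a function of $(G,\xi)$. Given $G$, the label $Z(x)$ has law $\mu_x$.

Given $(G,X_o)$, the variables $A$ and $X_t$ are independent, and the law of $X_t$ depends only on $\mathcal N_{\rho'}(X_o)$. Consequently,
$$\bigl(\mathcal N_{\rho'}(X_o),X_t,Z(X_o)\bigr)\overset{d}{=}\bigl(\mathcal N_{\rho'}(X_o),X_t,A\bigr).\tag{6}$$
The first two entries determine $\mathcal N_\rho(X_t)$, because $|t|+\rho\le\rho'$.

Write $\mu=\mu_{X_o}$, and let $\nu$ be the conditional law of $A$ given $\mathcal N_\rho(X_t)$. Order the vertices $a$ by increasing $\xi_a/\nu(a)$, and let $U$ be the rank of $Z(X_o)$ in this order.

Condition on $(G,X)$ and on $Z(X_o)=a$. The winning time $T=\xi_a/\mu(a)$ is standard exponential. The excesses $\xi_{a'}-T\mu(a')$, for $a'\ne a$, are standard exponentials independent of $T$. Given $T$, the vertex $a'$ thus precedes $a$ with probability at most $T\mu(a)\nu(a')/\nu(a)$. So the conditional mean of $U$ is at most $1+\mu(a)/\nu(a)$.

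By Jensen's inequality and (6),
$$\mathbb E\log U\le\mathbb E\log\frac{\mu(A)}{\nu(A)}+\mathbb E\log\Bigl(1+\frac{\nu(A)}{\mu(A)}\Bigr).$$
The first term equals the left side of (5). The second is at most $1$, again by Jensen's inequality.

Comparison with the distribution proportional to $1/i$ on $[n]$ gives $H(U)\le\mathbb E\log U+O(\log\log n)$. Together, $U$, $\xi$ and $\mathcal N_\rho(X_t)$ determine $Z(X_o)$. By automorphism invariance, for large $n$ and all $t,t'$ at distance at most $K+D$,
$$H\bigl(Z(X_{t'})\mid\xi,\mathcal N_\rho(X_t)\bigr)\le3\chi\log n.\tag{7}$$

**Step 3: refining the label.** By (6), $\mathbb P((X_o,Z(X_o))\in R)\ge c$. Let $\mathcal E$ be the event that at least $cn/2$ vertices $x$ satisfy $(x,Z(x))\in R$. It depends only on $(G,\xi)$, and $\mathbb P(\mathcal E)\ge c/2$.

Fix $(G,\xi)\in\mathcal E$. Since $R$ is $c$-sparse,
$$H(x_0\mid Z(x_0))\le1+(1-c^2/2)\log n .$$
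Hence $H(Z(x_0))\ge\kappa\log n$ for large $n$.

Now apply color refinement. Set $Z_0=Z$, and let $Z_{i+1}(x)$ consist of $Z_i(x)$ and the multiset of its neighbors' $Z_i$-labels. The entropies $H(Z_i(x_0))$ are nondecreasing, and
$$H(Z_{i+1}(x_0))\ge H(Z_i(x_0),Z_i(x_1))-\log r .$$
By (T3), each round adds at least $\gamma\log n-\log r$ bits until the entropy exceeds $(1-\kappa)\log n$. This takes at most $D$ rounds.

For the rest of the proof, condition on $\mathcal E$ and put $Y=Z_D(X_o)$. We have shown that
$$H(X_o\mid Y,G,\xi)\le\kappa\log n.\tag{8}$$
The variable $Y$ is determined by the at most $3b^D$ labels $Z(X_{t'})$ with $|t'|\le D$. Conditioning on $\mathcal E$ multiplies a conditional entropy by at most $2/c$. By (7) and the choice of $\chi$,
$$H(Y\mid\xi,\mathcal N_\rho(X_t))\le\kappa\log n\qquad(|t|\le K).\tag{9}$$

The conditioned law of $(G,\xi)$ has relative entropy at most $\log(2/c)$ with respect to the original product law. Thus
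$$H(G\mid\xi)\ge\log|\mathcal F|-\log(2/c).\tag{10}$$

**Step 4: revealing the edges.** Order and orient the edges of $G$ uniformly at random, obtaining arcs $e_1,\dots,e_M$. Let $G_i$ be the set of the first $i$ edges. The chain rule gives
$$H(G\mid\xi)+\log(2^MM!)\le\sum_{i=1}^MH(e_i\mid\xi,G_{i-1}).\tag{11}$$
Each term on the right is at most $2\log n$. We improve this bound for $i\le(1-\kappa)M$. All error terms below are uniform in $i$.

Realize $e_i$ as $(X_o,X_{o'})$, and realize $G_{i-1}$ as a uniform set of $i-1$ other edges. Write $\mathcal K=(\xi,G_{i-1})$ and $p=i/M$.

Consider the finitely many edges of $\mathcal N_{K+\rho}(o)$ other than $oo'$, and record which of them are mapped into $G_{i-1}$. By (T2), $X$ is injective on this subtree with probability $1-o(1)$. In that case the recorded pattern is within $o(1)$, in total variation, of independent percolation with parameter $p$. We can therefore couple it with an exact percolation pattern $\omega$ that is independent of $(G,\xi,X)$ and agrees with it with probability $1-o(1)$. Note that $H(\omega)=O(1)$.

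Let $Y^*=Y$ if both $o$ and $o'$ have witnesses in $\omega$, and let $Y^*$ be blank otherwise. The first case has probability $\psi(p)$.

Suppose that the patterns agree and that $t$ is the first witness for $o$ in a fixed ordering. Then $X_t$ is one of the $O(1)$ vertices within distance $K$ of $X_o$ in $G_{i-1}$, and $\mathcal N_\rho(X_t)$ can be read from $G_{i-1}$. If the patterns disagree, this neighborhood can be described with $O(\log n)$ bits. The same holds for $o'$. By (9) and the independence of $\omega$,
$$H(Y^*\mid X_o,\mathcal K,\omega)+H(Y^*\mid X_{o'},\mathcal K,\omega)\le(2\kappa+o(1))\log n.\tag{12}$$

Given $(G,\mathcal K)$, the arc $e_i$ is uniform among at least $2\kappa M$ arcs. Hence $H(X_o\mid G,\mathcal K,\omega)\ge\log n-O(1)$. Using (8),
$$\begin{aligned}H(Y^*\mid\mathcal K,\omega)&\ge I(Y^*;X_o\mid G,\mathcal K,\omega)\\&\ge\log n-O(1)-H(X_o\mid Y^*,G,\xi,\omega)\\&\ge(\psi(p)-\kappa)\log n-O(1).\end{aligned}\tag{13}$$

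Any three discrete variables satisfy $I(S;S')\ge H(Y^*)-H(Y^*\mid S)-H(Y^*\mid S')$. Apply this to $X_o$ and $X_{o'}$, conditionally on $(\mathcal K,\omega)$. By (12) and (13),
$$H(e_i\mid\mathcal K)\le H(\omega)+2\log n-I(X_o;X_{o'}\mid\mathcal K,\omega)\le\bigl(2-\psi(i/M)+3\kappa+o(1)\bigr)\log n .$$

Sum over $i$, using (4) and the trivial bound for the last $\kappa M$ terms. The right side of (11) is at most $(1+2/r+5\kappa+o(1))M\log n$. Since $\log(2^MM!)=M\log n+O(n)$, inequality (10) gives
$$\log|\mathcal F|\le\Bigl(\frac2r+5\kappa+o(1)\Bigr)M\log n\le(1+\varepsilon)\,n\log n .\qquad∎$$

### A.4 Proof of Theorem 4

Fix $\alpha>0$, and choose $\varepsilon'\in(0,1)$ with $3\varepsilon'\le\varepsilon(r/2-1)$. Apply Lemma 2 with $\varepsilon'$ to obtain $c$. Then apply Lemma 3 with $c$ and $\varepsilon'$ to obtain $\kappa$ and $J$. Note that $\ell\to\infty$, since $b^\ell\ge n^\delta$.

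Consider the labeled graphs that satisfy (T1)–(T3) and admit advantage at least $\alpha$. By the two lemmas, the logarithm of their number is at most
$$(1-\varepsilon)\mathcal H_n+(1+2\varepsilon')\,n\log n\le M\log n-\varepsilon'n\log n .$$
They form a vanishing fraction of the $2^{M\log n+O(n)}$ labeled $r$-regular graphs. By Lemma 1, so do the graphs that violate (T1)–(T3). ∎

### A.5 Proof of Proposition 5

(a) Let $F(v)$ list the endpoints of all nonbacktracking walks from $v$ of length at most $h$, in order of length. There are at most $3b^h$ such walks. The probe minimizes the sum of the two lengths over vertices common to both lists. This equals $d_G(u,v)$ whenever $d_G(u,v)\le2h$.

(b) Fix one labeled representative of each isomorphism class, and take its distance function as a probe. Let $F$ be an isomorphism from $G$ to its representative. There are at most $2^{\mathcal H_n+O(n)}$ probes. ∎

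### A.6 Proof of Corollary 6

Fix a small $\delta>0$, and consider the range $(2\beta+2\delta)L\le\ell\le L-\sqrt L$. Theorem 4 applies to every sequence in this range. Taking the worst $\ell$ for each $n$ shows that $\mathbb E\sup_{F,g}\operatorname{Adv}_\ell\to0$ uniformly over the range. Since $\sum_\ell\mathbb P(\hat d=\ell)\le1$,
$$\sup_{F,g}\operatorname{Acc}\le2\beta+2\delta+o(1)+\frac1L\sum_{\ell}\sup_{F,g}\operatorname{Adv}_\ell,$$
where the sum is over the same range. The last term tends to zero in probability. As $\delta$ is arbitrary, the upper bound follows.

Suppose next that, with high probability, some $F$ and $g$ have error at most $a_n\to0$ on uniform pairs. We may assume $a_n\ge1/\log n$. Choose $\ell$ with $b^\ell$ of order $n\sqrt{a_n}$. By (T2), $\mathbb P(d_G(u,v)=\ell)$ has order $\sqrt{a_n}$. Hence $\operatorname{Adv}_\ell\to1$, contradicting Theorem 4.

The attainability statements follow from Proposition 5. In part (a), take $h=(\beta-o(1))L$ when $\beta>0$. ∎

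### A.7 Proof of Corollary 7

(a) Fix the learner's internal randomness, which is independent of $G$. There are at most $(2^{2B}L)^N$ training sets. The possible outputs therefore form a class of capacity at most $(1+o(1))2NB\le(1-\varepsilon/2)\mathcal H_n$. Corollary 6 applies.

(b) We use a Reed–Solomon code. Let $B'=B-\lceil\log n\rceil$. Write the index of the isomorphism class of $G$ as the coefficients of a polynomial over the field with $2^{B'}\ge n$ elements. This takes $(1+o(1))\mathcal H_n/B$ coefficients. The code of a vertex consists of its label in the fixed representative and the value of the polynomial at that label.

We may assume $N=\lceil(1+\varepsilon)\mathcal H_n/(2B)\rceil$, which is $o(n)$. Apply (T2) at $\ell=\lfloor L-\sqrt L\rfloor$. Subpaths of unique geodesics are unique geodesics. So in an example at distance at most $\ell$, each endpoint equals any given vertex with probability at most $2/n$.

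Such examples make up a $1-o(1)$ fraction in expectation. By Markov's inequality, the sample contains $(2-o(1))N$ distinct vertices with high probability. Interpolation then recovers the representative, and hence all distances. ∎

### A.8 Proof of Corollary 8

The hybrid code takes at most
$$k\lceil\log n\rceil+m\lceil\log(n/\eta+1)\rceil=n^{o(1)}$$
bits, so Corollary 6 applies with $\beta=0$. Injectivity for a suitable set of $O(\log^2n)$ anchors is the metric-dimension bound of Mathieu and Zhou (2023). An injective code has singleton fibers, so both ambiguities vanish. ∎
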